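# The Fragility of Delay

Claude

*Autonomous unpublished manuscript*

## Limits of Dynamic Robustness Optimization in Inventory Systems with a Lead Time

The dynamic robustness optimization model of Long, Sim and Zhou (2020) seeks the least fragile policy for a cost target, and aims to retain the structure and complexity of the baseline problem. We prove two limits of this model for a single item with backlogging and a delivery lead time, where the baseline is solved by a base-stock policy. First, suppose that demands are independent and Gaussian, costs are quadratic, returns are allowed, and the initial pipeline matches mean demand. Then no policy, at any target, has less than one quarter of the fragility of the baseline policy. The constant is sharp over all lead times and time-varying data. Second, suppose that holding and backlogging cost one per unit, orders are placed at a fixed review interval, and each demand takes at most two values. When the lead time, the review interval and the time-varying demands are part of the input, it is PSPACE-hard to distinguish fragility zero from fragility at least one. This holds with all data in unary, so the baseline problem remains solvable in polynomial time.

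*Key words:* robustness optimization, fragility measure, lead time, base-stock policy, Hardy inequality, computational complexity

## 1. Introduction

*"Distant water cannot put out a nearby fire (远水不救近火)" – Han Feizi*

A manager who is offered a new decision criterion will ask how much it improves on the policy already in use, and how much more computation it needs. In the robustness optimization model of Long, Sim and Zhou (2020), she fixes a cost target. She then minimizes the *fragility*, which is the rate at which expected cost may exceed the target as the distribution departs from its baseline.

For dynamic problems with the Kullback–Leibler divergence, Theorem 8 of that paper finds the optimal policy by a bisection over risk-sensitive Bellman recursions. The authors infer that the structure of the baseline policy will usually carry over, and they give inventory control as their example.

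There is good support for this when deliveries are immediate. Base-stock policies remain optimal under exponential utility (Bouakiz and Sobel 1992), and related structure survives fixed costs and pricing (Chen et al. 2007). Under interval uncertainty, affine policies are optimal for one-dimensional systems (Bertsimas et al. 2010). In the baseline problem, a lead time adds no real difficulty, because the outstanding orders can be summed into one inventory position (Karlin and Scarf 1958). That reduction, however, uses the linearity of expectation.

In this paper, we prove two lower bounds for robustness optimization with a lead time.

- **The attainable fragility.** In the Gaussian–quadratic systems of Definition 1, the baseline policy is within a factor of four of the least fragility, for all targets simultaneously. No smaller constant is valid, even if the base-stock levels are tuned to the target (Theorem 1).
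- **The computational effort.** In the unit-cost systems of Definition 2, the baseline problem is polynomial, while the least fragility is PSPACE-hard to approximate within any factor (Theorem 2). Unless $\mathrm{PSPACE}=\Sigma_2^p$, nearly optimal policies cannot always be described by polynomial-size circuits.

The first result draws on exponential-quadratic control (Jacobson 1973) and on weighted Hardy inequalities (Muckenhoupt 1972, Heinig and Sinnamon 1998). Those inequalities bound operator norms, which here correspond to an infinitely loose target. To cover every target with the sharp constant, we prove an inequality with a boundary remainder and use it to compare two determinants factor by factor.

The second result is related to several known obstacles. Xin and Goldberg (2013) study time inconsistency in inventory models with moment ambiguity. Halman et al. (2009) show that stochastic inventory control is #P-hard with binary data, but admits a fully polynomial approximation scheme. Poss et al. (2026) classify static and two-stage robust linear problems. Grüne et al. (2026) prove PSPACE-completeness for multistage robust versions of NP-complete combinatorial problems. Our instances have one item, convex costs, no capacities and an easy baseline. We are not aware of an earlier version of either theorem.

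**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\mathbf I$ is an identity matrix. Expectations without a subscript are under the baseline distribution $\hat{\mathbb P}$. An infimum over the empty set is $+\infty$.

## 2. Motivating the Role of the Lead Time

Consider $T$ periods and a lead time $L$. The net inventory follows
$$I_t=I_{t-1}+q_{t-L}-\tilde z_t,\qquad t\in[T],$$
where $I_0$ and the pipeline $q_{1-L},\dots,q_0$ are given. The demands $\tilde z_t$ are independent under $\hat{\mathbb P}$. A policy $\pi$ chooses each order $q_t$ as a function of $z_1,\dots,z_{t-1}$. Its cost is $\tilde c^\pi=\sum_t h_t(I_t)$, where the functions $h_t$ are convex.

The baseline value is $Z_0=\min_\pi\mathbb E[\tilde c^\pi]$. At a target $\tau$, the fragility of $\pi$ is the least $k\ge0$ such that
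$$\mathbb E_{\mathbb P}[\tilde c^\pi]-\tau\le kD_{KL}(\mathbb P\|\hat{\mathbb P})$$
for every $\mathbb P$ of finite divergence. By the variational formula for relative entropy, it equals
$$\kappa^\pi(\tau)=\inf\{k>0: G^\pi(k)\le\tau\},\qquad G^\pi(k)=k\log\mathbb E\big[\exp(\tilde c^\pi/k)\big].$$
The function $G^\pi$ is nonincreasing. Problem (40) of Long, Sim and Zhou (2020) asks for $\kappa^*(\tau)=\inf_\pi\kappa^\pi(\tau)$. We will use the fact that a demand path with probability $p$ and cost $c$ gives
$$G^\pi(k)\ge c-k\log(1/p).\tag{1}$$

The inventory position is the net inventory plus all outstanding orders. The inventory $I_{t+L}$ equals the position after ordering in period $t$, less $\tilde z_t+\dots+\tilde z_{t+L}$. Its expected cost can therefore be charged to period $t$. This gives a one-dimensional recursion, solved by a *base-stock policy*, which orders up to a predetermined position in each period.

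Under $G^\pi$, the costs of overlapping demand windows interact. Theorem 8 of Long, Sim and Zhou remains valid, but its state is then the whole pipeline.

**Example 1.** Let $T=3$, $L=1$, $I_0=0$, $q_0=2$ and $h_t(I)=|I|$. Let each demand be uniform on $\{1,3\}$, so that $Z_0=3$, and take $\tau=4$. The orders $q_1=2$ and $q_2=2z_1-2$ cost at most $4$ on all eight paths. Hence $\kappa^*(4)=0$.

Under a base-stock policy, $q_2$ varies by at most $2$. The inventories on the paths $(1,1,1)$ and $(3,3,3)$ then differ by $2$, by $4$ and by at least $4$. One of these paths costs at least $5$, so (1) gives a fragility of at least $1/\log 8$.

## 3. A Sharp Lower Bound on Fragility

In Example 1, robustness optimization improves on the baseline policy by an infinite factor. This cannot happen in the following model.

**Definition 1.** A *Gaussian–quadratic system* has independent demands $\tilde z_t\sim\mathcal N(\mu_t,\sigma_t^2)$ and costs $h_t(I)=\frac12w_t^2I^2$, with arbitrary $\sigma_t,w_t\ge0$. Orders may have either sign. Initially $I_0=0$ and $q_{t-L}=\mu_t$ for $t\le L$, where $L<T$.

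Write $\tilde z_s=\mu_s+\sigma_s\tilde\xi_s$ with independent standard normal $\tilde\xi_s$. Then
$$I_t=Y_t-\sum_{s=\max\{1,t-L\}}^{t}\sigma_s\tilde\xi_s .$$
Here $Y_t=0$ for $t\le L$. For $t>L$, the policy can make $Y_t$ any function of the demands before period $t-L$. Base-stock policies are those with deterministic $Y_t$. The baseline policy sets $Y_t=0$, and we mark it with the superscript $0$. Its cost is $\frac12\|\mathbf A\tilde{\boldsymbol\xi}\|^2$, where
$$A_{ts}=\begin{cases}w_t\sigma_s&\text{if }0\le t-s\le L,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal N_s=\{s,\dots,\min\{s+L,T\}\}$, and let $\mathbf W_s$ be the principal submatrix of $\mathbf A$ on $\mathcal N_s$. Write $\mathbf W_s=[\mathbf u_s\ \ \mathbf V_s]$, where $\mathbf u_s$ is the first column. Dividing every $w_t$ by $\sqrt k$ reduces the study of $G^\pi(k)$ to the case $k=1$.

**Proposition 1.** *In a Gaussian–quadratic system, if $\|\mathbf W_s\|\ge1$ for some $s$, then $G^\pi(1)=\infty$ for every policy. Otherwise,*
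$$\min_\pi G^\pi(1)=-\frac12\sum_{s\in[T]}\log(1-r_s),\qquad r_s:=\mathbf u_s^\top(\mathbf I-\mathbf V_s\mathbf V_s^\top)^{-1}\mathbf u_s<1 .$$

This is the recursion of Jacobson (1973) in coordinates suited to a lead time. The finiteness condition is a form of the distance formula of Arveson (1975). We now state our first main result.

**Theorem 1 (Factor of Four).** *In every Gaussian–quadratic system,*
$$G^0(4k)\le G^\pi(k)\qquad\text{for all }k>0\text{ and all policies }\pi .$$
*Consequently, $\kappa^*(\tau)\ge\frac14\kappa^0(\tau)$ for every target $\tau$.*

*Conversely, for every $c<4$ there are a Gaussian–quadratic system and a target $\tau>Z_0$ such that $0<\kappa^*(\tau)<\infty$ and every base-stock policy has fragility greater than $c\,\kappa^*(\tau)$.*

The comparison is made at the same target, and the baseline policy does not depend on that target. The proof rests on the following inequality.

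**Lemma 1 (Hardy Inequality with Remainder).** *Let $\lambda\ge0$. For $t\in[m]$, let $\nu_t\ge0$, $0\le a_t\le b_t$ and $b_t\ge\lambda$. Suppose that*
$$(b_i-a_t)(\nu_i+\dots+\nu_t)\le1\qquad\text{for all }i\le t.\tag{2}$$
*Then every $f\in L^2(0,\infty)$ satisfies*
$$\sum_{t\in[m]}\nu_t\Big(\int_{a_t}^{b_t}f\Big)^2+\int_0^\lambda2\sqrt{1-x/\lambda}\;f(x)^2\,dx\le4\int_0^\infty f^2 .$$

Condition (2) is of the type used by Muckenhoupt (1972) and by Heinig and Sinnamon (1998). The second term on the left is what allows us to treat finite targets.

The systems that approach the factor of four have time-varying data, but a gap also exists for stationary data. As $\tau\to\infty$, we have $\kappa^0(\tau)\to\|\mathbf A\|^2$ and, by Proposition 1, $\kappa^*(\tau)\to\max_s\|\mathbf W_s\|^2$. If all $\sigma_t=w_t=1$, then $\|\mathbf A\|\to L+1$ as $T\to\infty$. The triangular all-ones matrix of order $L+1$ has norm $1/(2\sin\frac{\pi}{4L+6})$. The limiting ratio is therefore
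$$4(L+1)^2\sin^2\frac{\pi}{4L+6},$$
which is about $1.53$ for $L=1$ and tends to $\pi^2/4$ as $L$ grows.

## 4. A Lower Bound on Computational Effort

We return to discrete demands and linear holding and backlogging costs.

**Definition 2.** A *unit-cost system* has $h_t(I)=|I|$ for all $t$. Orders are nonnegative and may be placed in periods $1,R+1,2R+1,\dots$. Each demand is either a nonnegative integer constant or uniform on two nonnegative integers. All data, including $T$, $L$, $R$, the initial state and the target, are integers written in unary.

The baseline problem for these systems is solvable in polynomial time. The value functions of its one-dimensional recursion are convex and piecewise linear, with integer breakpoints in a polynomial range.

**Theorem 2 (Intractability).** *Given a unit-cost system and a target $\tau>Z_0$, it is PSPACE-hard to distinguish $\kappa^*(\tau)=0$ from $1\le\kappa^*(\tau)<\infty$. This holds for real orders and for integer orders.*

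Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial algorithm approximates the least fragility within any factor, or with additive error below $1/2$.

The review interval can be replaced by time-varying prices. Allow orders in every period, but charge $T$ per unit outside the review periods. Cancelling such an order never increases the cost, so the optimal values are unchanged.

### 4.1. A game that records only total demand

The pipeline remembers each outstanding order, whereas past demands enter the inventory only through their sum. We first construct a hard game with the same limitation.

In a *sum game*, a planner announces real numbers $p_1,\dots,p_{N-1}$ and nature reveals bits $x_1,\dots,x_n$, in a prescribed order. Each bit immediately follows an announcement. At the end, given affine functions $f_1,\dots,f_{M-1}$ are evaluated at $(X,\mathbf p)$, where $X=\sum_ix_i$. Their coefficients are integers written in unary, and $M\ge2$.

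**Lemma 2.** *Given a sum game and a positive integer $\Gamma$ in unary, it is PSPACE-hard to distinguish the following cases.*

1. *Some strategy with integer announcements in $[-4n,4n]$ achieves $\max_\ell f_\ell\le0$ on every play.*
2. *Every real-valued strategy has a play on which $\max_\ell f_\ell>1/\Gamma$.*

### 4.2. Playing the game in the pipeline

In the reduction, the announcements are orders and the bits are small demands. After the last relevant order, a burst of large demands selects an index $\ell$. The orders then arrive one at a time, and the costs incurred as they arrive evaluate $f_\ell$.

Convexity of the costs forces the coefficients so obtained to be monotone in $\ell$. We meet this restriction by adding a steep monotone term to every function. One extra order lets the planner cancel that term.

The construction has two further consequences.

**Corollary 1.** *For unit-cost systems with real orders, each of the following is PSPACE-hard to decide:*

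1. *whether some policy meets the exponential-utility requirement $G^\pi(1)\le\tau$;*
2. *whether some policy always costs at most $\tau$ when each demand ranges over the interval spanned by its support.*

**Corollary 2.** *Suppose that every unit-cost instance with $\kappa^*(\tau)=0$ has a policy of fragility below one whose orders are computed by a Boolean circuit of polynomial size. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

Barring this collapse, no compact and efficiently evaluable family of policies can take the place of base-stock policies. These hardness results use a growing lead time and demands that are not identically distributed. We make no hardness claim for a fixed lead time or for stationary demand.

## A. Proof of Results

**Proof of Proposition 1.** Let $\mathbf m_s$ be the conditional mean of $(-w_tI_t)_{t\in\mathcal N_s}$ just after the order of period $s$. We claim that the least conditional expectation of $\exp(\frac12\sum_{t\ge s}w_t^2I_t^2)$ is
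$$\prod_{i\ge s}(1-r_i)^{-1/2}\,\exp\Big(\tfrac12\mathbf m_s^\top(\mathbf I-\mathbf W_s\mathbf W_s^\top)^{-1}\mathbf m_s\Big)\tag{3}$$
if $\|\mathbf W_i\|<1$ for all $i\ge s$, and is infinite otherwise. We use backward induction, starting from the value $1$ at $s=T+1$. An infinite value propagates backward, so suppose that (3) holds at $s+1$.

Once the demand of period $s$ is seen, the conditional means on $\mathcal N_s$ become $\mathbf m'=\mathbf m_s+\mathbf u_s\xi_s$. The first entry of $\mathbf m'$ is $-w_sI_s$, and its other entries pass to $\mathbf m_{s+1}$.

If $s+1+L\le T$, then $\mathbf m_{s+1}$ has one further entry, which the next order sets freely. When $w_{s+1+L}=0$, this entry is forced to be zero, but zero is then also its minimizing value in (3). For $\boldsymbol\Sigma\succ0$, minimizing $\mathbf x^\top\boldsymbol\Sigma^{-1}\mathbf x$ over one coordinate gives the same form with that row and column deleted from $\boldsymbol\Sigma$.

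The first row of $\mathbf V_s$ is zero. Its other rows are the corresponding rows of $\mathbf W_{s+1}$, apart from a possible trailing zero. After the next order is optimized, the exponent, including the cost of period $s$, is therefore
$$\tfrac12\mathbf m'^\top\boldsymbol\Sigma^{-1}\mathbf m',\qquad\boldsymbol\Sigma=\mathbf I-\mathbf V_s\mathbf V_s^\top\succ0 .$$

Its exponential has a finite expectation over $\tilde\xi_s$ exactly when $r_s<1$. This is equivalent to $\boldsymbol\Sigma-\mathbf u_s\mathbf u_s^\top=\mathbf I-\mathbf W_s\mathbf W_s^\top\succ0$. In that case the expectation is
$$(1-r_s)^{-1/2}\exp\Big(\tfrac12\mathbf m_s^\top\boldsymbol\Sigma^{-1}\mathbf m_s+\frac{(\mathbf u_s^\top\boldsymbol\Sigma^{-1}\mathbf m_s)^2}{2(1-r_s)}\Big).$$
The Sherman–Morrison formula now gives (3). Finally, the initial condition allows $\mathbf m_1=\mathbf 0$, which minimizes (3). ∎

**Proof of Lemma 1.** Put $y_t=\nu_1+\dots+\nu_t$ and $y_0=0$. Define
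$$\Omega=\bigcup_t\,(a_t,b_t)\times(y_{t-1},y_t),\qquad\theta(x,y)=\max_{i\in[m]}\sqrt{(b_i-x)^+(y-y_{i-1})^+}.$$
The choice of $\theta$ is suggested by the Lorentzian distance to a boundary (Andersson et al. 1998), but we use only elementary properties of it.

The function $\theta$ is nonincreasing in $x$, nondecreasing in $y$, and absolutely continuous in each variable. It is positive on $\Omega$, where it is locally the maximum of finitely many smooth functions. At almost every point of $\Omega$, its gradient is thus the gradient of one of these functions. Direct differentiation gives
$$-\theta_x\theta_y=\tfrac14\qquad\text{almost everywhere on }\Omega.\tag{4}$$

Let $\eta(x)=\sqrt{1-x/\lambda}$ for $x<\lambda$, and $\eta(x)=0$ otherwise. Take $(x,y)$ in the $t$th rectangle. Only indices $i\le t$ contribute to $\theta$, so (2) gives $\theta(x,y)\le\theta(a_t,y)\le1$. Since $b_i\ge\lambda$ and $a_t\ge0$,
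$$(b_i-x)^+\ge\eta(x)^2b_i\ge\eta(x)^2(b_i-a_t)^+ .$$
It follows that
$$\theta(a_t,y)\le\min\{1,\theta(x,y)/\eta(x)\},\tag{5}$$
where division by zero gives $+\infty$.

For almost every $y\in(y_{t-1},y_t)$, the Cauchy–Schwarz inequality, (4) and (5) yield
$$\Big(\int_{a_t}^{b_t}f\Big)^2\le\int_{a_t}^{b_t}(-\theta_x)\,dx\int_{a_t}^{b_t}4\theta_yf^2\,dx\le4\int_{a_t}^{b_t}\min\{1,\theta/\eta\}\,\theta_yf^2\,dx .$$
Integrate over $y$, sum over $t$, and exchange the order of integration. For fixed $x$, the function $\theta(x,\cdot)$ is nondecreasing and takes values in $(0,1]$ on the section of $\Omega$. Hence
$$\int_{\{y:(x,y)\in\Omega\}}\min\{1,\theta/\eta\}\,\theta_y\,dy\le\int_0^1\min\{1,v/\eta(x)\}\,dv=1-\frac{\eta(x)}2 .$$
Thus $\sum_t\nu_t(\int_{a_t}^{b_t}f)^2\le\int_0^\infty(4-2\eta)f^2$, as required. ∎

**Proof of Theorem 1.** By scaling, take $k=1$. By Proposition 1, we may assume that $\|\mathbf W_s\|<1$ for all $s$. Let $\mathbf A_s$ be column $s$ of $\mathbf A$, and let $\mathbf A_{>s}$ consist of the later columns.

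*Step 1: a bound for each column.* We show that
$$\|\mathbf A_s+\mathbf A_{>s}\mathbf y\|^2-4\|\mathbf y\|^2\le r_s\qquad\text{for all }\mathbf y.\tag{6}$$
Since $\mathbf A$ has nonnegative entries, it suffices to consider $\mathbf y\ge\mathbf 0$.

For $i\ge s$, put $\lambda_i=\sum_{s<j\le i}\sigma_j^2$, and let $\lambda=\lambda_{\min\{s+L,T\}}$. Define $f=y_i/\sigma_i$ on each nonempty interval $(\lambda_{i-1},\lambda_i]$, and $f=0$ elsewhere. Then $\int f^2\le\|\mathbf y\|^2$. Entry $t$ of $\mathbf A_s+\mathbf A_{>s}\mathbf y$ is zero for $t<s$. Otherwise it equals
$$g_t:=w_t\sigma_s+w_t\int_0^{\lambda_t}f\quad(t\in\mathcal N_s),\qquad\text{or}\qquad w_t\int_{\lambda_{t-L-1}}^{\lambda_t}f\quad(t>s+L).$$

We apply Lemma 1 to the rows $t>s+L$, with $\nu_t=w_t^2$, $a_t=\lambda_{t-L-1}$ and $b_t=\lambda_t\ge\lambda$. To verify (2), suppose that $i\le t$ and $b_i>a_t$, so that $i\ge t-L$. The block of $\mathbf A$ with rows $i,\dots,t$ and columns $t-L,\dots,i$ lies entirely in the band and is an outer product. Its squared norm is the left side of (2). It is also a submatrix of $\mathbf W_{t-L}$, so (2) holds.

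With $\omega(x)=2\sqrt{1-x/\lambda}$, the lemma bounds the left side of (6) by
$$\|\mathbf g\|^2-\int_0^\lambda\omega f^2=2\mathbf g^\top\mathbf u_s-\|\mathbf g\|^2+\int_0^\lambda(2\psi f-\omega f^2),\tag{7}$$
where $\psi(x)=\sum_{t\in\mathcal N_s:\lambda_t\ge x}w_tg_t$. The equality uses $\|\mathbf g\|^2=\mathbf g^\top\mathbf u_s+\int_0^\lambda\psi f$.

Because $\mathbf g\ge\mathbf 0$, the function $\psi^2$ is nonincreasing. The function $1/\omega$ is increasing and has mean one on $(0,\lambda)$. Completing the square and applying Chebyshev's integral inequality, we obtain
$$\int_0^\lambda(2\psi f-\omega f^2)\le\int_0^\lambda\frac{\psi^2}{\omega}\le\int_0^\lambda\psi^2=\|\mathbf V_s^\top\mathbf g\|^2 .$$
If $\lambda=0$, all these quantities vanish. So (7) is at most
$$2\mathbf g^\top\mathbf u_s-\mathbf g^\top(\mathbf I-\mathbf V_s\mathbf V_s^\top)\mathbf g\le r_s,$$
which proves (6).

*Step 2: comparing determinants.* Let $\mathbf D_{T+1}=\mathbf I$ and $\mathbf D_s=\mathbf D_{s+1}-\frac14\mathbf A_s\mathbf A_s^\top$. For any matrix with $\|\mathbf B\|<1$,
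$$\sup_{\mathbf y}\big\{\|\mathbf a+\mathbf B\mathbf y\|^2-\|\mathbf y\|^2\big\}=\mathbf a^\top(\mathbf I-\mathbf B\mathbf B^\top)^{-1}\mathbf a .$$
Suppose that $\mathbf D_{s+1}\succ0$. Taking $\mathbf B=\frac12\mathbf A_{>s}$ and using (6) gives $\mathbf A_s^\top\mathbf D_{s+1}^{-1}\mathbf A_s\le r_s<1$. Hence $\mathbf D_s\succ0$ and
$$\det\mathbf D_s\ge(1-r_s/4)\det\mathbf D_{s+1}.$$
By induction this holds for every $s$. The Gaussian integral and the inequality $(1-r/4)^4\ge1-r$ now give
$$G^0(4)=-2\log\det\mathbf D_1\le-2\sum_s\log(1-r_s/4)\le-\frac12\sum_s\log(1-r_s).$$
The last expression is $\min_\pi G^\pi(1)$. This proves the first assertion, and the bound on fragility follows from its definition.

*Step 3: sharpness.* Let $T=2n-1$ and $L=n-1$. Set $\sigma_s=1$ for $s\le n$ and $\sigma_s=0$ otherwise. Set $w_t=0$ for $t<n$, and
$$w_n^2=\frac1n,\qquad w_{2n-j}^2=\frac1j-\frac1{j+1}\quad(j\in[n-1]).$$
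For $s=n+1-j$ with $j\in[n]$, the nonzero part of $\mathbf W_s$ consists of $j$ equal columns, each of squared norm $1/j$. For $s>n$, the matrix $\mathbf W_s$ is zero. So $\max_s\|\mathbf W_s\|=1$. By Proposition 1, for each $\delta>0$, all sufficiently large targets satisfy $1\le\kappa^*(\tau)\le1+\delta$.

Row $2n-j$ of $\mathbf A$ involves exactly the last $j$ random demands. Take $y_{n+1-i}=\sqrt i-\sqrt{i-1}$ for $i\in[n]$, with the other entries zero, and let $H_n=\sum_{i\le n}1/i$. Then $\|\mathbf A\mathbf y\|^2=H_n$ and $\|\mathbf y\|^2\le1+H_n/4$. Therefore
$$\|\mathbf A\|^2\ge\frac{4H_n}{4+H_n}.$$
A base-stock policy costs $\frac12\|\mathbf b+\mathbf A\tilde{\boldsymbol\xi}\|^2$ for a constant vector $\mathbf b$, so its $G^\pi(k)$ is infinite for $k\le\|\mathbf A\|^2$. Its fragility is thus at least $\|\mathbf A\|^2$. Taking $n$ large and $\delta$ small completes the proof. ∎

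**Proof of Lemma 2.** We reduce from stochastic satisfiability (Papadimitriou 1985). An instance is a CNF formula with $m$ clauses in variables $x_1,\dots,x_n$, each marked *chosen* or *random*. Let $\Psi_n(\mathbf x)\in\{0,1\}$ be its truth value. Obtain $\Psi_{i-1}$ from $\Psi_i$ by maximizing over $x_i$ if it is chosen, and by averaging if it is random.

It is PSPACE-hard to distinguish $\Psi_0=1$ from $\Psi_0\le\frac12$ (Condon et al. 1997). This also follows from the public-coin protocol of Shamir (1992), with the verifier's computation appended as chosen variables. We turn averages into worst cases by letting the planner bet, as in game-theoretic probability (Shafer and Vovk 2001).

The planner first announces $v_0$. For each $i$, she announces $u_i$, sees $x_i$, and then announces $y_i$ and $v_i$. Finally she announces $d_C$ for every clause $C$. With $U=4n$, the inequalities $f_\ell\le0$ are:

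- (a) $0\le X-(y_1+\dots+y_i)\le n-i$ for every $i\in[n]$;
- (b) $v_i\le v_{i-1}$ if $x_i$ is chosen;
- (c) $v_i\le v_{i-1}+u_i+2Uy_i$ and $v_i\le v_{i-1}-u_i+2U(1-y_i)$ if $x_i$ is random;
- (d) $d_C\ge y_i$ if $x_i$ occurs positively in $C$, and $d_C\ge1-y_i$ if it occurs negatively;
- (e) $v_n\ge U(\sum_Cd_C-m+1)$ and $v_0\le3n$.

Suppose that $\Psi_0\le\frac12$. Run the recursion from $\bar\Psi_n=U\Psi_n$, rounding each average up. This gives integers $\bar\Psi_i\in[0,U]$ with $\bar\Psi_0\le U/2+n/2\le3n$. The planner announces
$$y_i=x_i,\qquad v_i=\bar\Psi_i(x_1,\dots,x_i),\qquad u_i=\bar\Psi_i(x_1,\dots,x_{i-1},0)-v_{i-1},$$
and lets $d_C$ be the truth value of $C$. Conditions (a), (b), (d) and (e) are immediate.

For (c), write $\bar\Psi_i(0)$ and $\bar\Psi_i(1)$ for the two possible values of $v_i$. The two inequalities read
$$v_i\le\bar\Psi_i(0)+2Ux_i,\qquad v_i+\bar\Psi_i(0)\le2v_{i-1}+2U(1-x_i).$$
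They hold because all values lie in $[0,U]$ and $\bar\Psi_i(0)+\bar\Psi_i(1)\le2v_{i-1}$. This is case 1.

Now suppose that $\Psi_0=1$, and that some strategy violates each inequality by at most $\epsilon\ge0$ on every play. Continue any history through $y_i$ with all zeros, and then with all ones. Condition (a) gives $|\sum_{j\le i}(x_j-y_j)|\le\epsilon$. Hence $|x_i-y_i|\le2\epsilon$ on every play.

Let nature set each chosen bit so as to keep $\Psi_i=1$. At a random bit, both values keep $\Psi_i=1$, and nature takes $x_i=0$ exactly when $u_i\le0$. On this play, (b) and (c) give $v_i\le v_{i-1}+(4U+1)\epsilon$. The formula is satisfied, so (d) gives $d_C\ge1-3\epsilon$ for every $C$. By (e),
$$U(1-3m\epsilon)-\epsilon\le v_n\le3n+\epsilon+n(4U+1)\epsilon .$$
Thus $\epsilon\ge1/(12m+16n+3)$, and case 2 holds with $\Gamma=20(n+m)$. ∎

**Proof of Theorem 2.** We start from an instance of Lemma 2.

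*Step 1: monotone coefficients.* Give the planner one final announcement $p_N$, and put
$$e_j=p_1+\dots+p_j-X,\qquad j=0,\dots,N.$$
Since $X=-e_0$ and $p_j=e_j-e_{j-1}$, we can write $f_\ell=\sum_ja_{\ell j}e_j+\beta_\ell$ with integer coefficients and $a_{\ell N}=0$. Add the zero functions $f_0$ and $f_M$. With $K=1+\max|a_{\ell j}|$ and $S=\sum_{j=0}^Ne_j$, define
$$F_\ell(\mathbf e)=f_\ell+K(M-2\ell)S=\sum_{j=0}^Ng_{\ell j}e_j+\beta_\ell,\qquad\ell=0,\dots,M.$$
Then $g_{\ell-1,j}-g_{\ell j}\ge2$.

In case 1, the planner chooses the integer $p_N$ so that $S=0$. This gives $F_\ell\le0$ for all $\ell$, and $|e_j|\le5nN^2$ for all $j$.

On any play, $\max\{F_0,F_M\}=KM|S|$. Hence $f_\ell\le F_\ell+KM|S|\le2\max_iF_i$. In case 2, every strategy therefore has a play with $\max_\ell F_\ell>1/(2\Gamma)$.

*Step 2: convex costs.* Let $\bar F$ be the largest value of any $F_\ell$ when $\mathbf p=\mathbf 0$ and $0\le X\le n$. Put
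$$H=1+\max\big\{5nN^2,\ 2\max_\ell|\beta_\ell|,\ 2\bar F,\ \Gamma(n+M)\big\}.$$
Let $\phi_j$ be the continuous function with $\phi_j(0)=0$ and slope $g_{\ell j}$ on $[-2H\ell-H,\,-2H\ell+H]$, with the two extreme pieces extended linearly. It is convex, and
$$\phi_j(e-2H\ell)\ge\phi_j(-2H\ell)+g_{\ell j}e,\qquad\text{with equality if }|e|\le H.\tag{8}$$

For $\ell\in[M]$, put
$$\alpha_\ell=\beta_\ell-\beta_{\ell-1}+H\sum_j(g_{\ell-1,j}+g_{\ell j}).$$
Summing the slopes of the $\phi_j$, and using $\beta_0=0$, gives
$$\alpha_1+\dots+\alpha_\ell+\sum_j\phi_j(-2H\ell)=\beta_\ell.\tag{9}$$
Moreover, $\alpha_\ell-\alpha_{\ell+1}\ge4H-4\max_i|\beta_i|\ge2H$.

For $\boldsymbol\zeta\in\{0,1\}^M$ with exactly $\ell$ ones, define
$$\Lambda(\mathbf e,\boldsymbol\zeta)=\sum_{i\in[M]}\alpha_i\zeta_i+\sum_{j=0}^N\phi_j(e_j-2H\ell).$$
For fixed $\ell$, the first sum is largest when the ones come first. By (8) and (9),
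$$\max_{\boldsymbol\zeta}\Lambda(\mathbf e,\boldsymbol\zeta)\ge\max_\ell F_\ell(\mathbf e),\qquad\text{with equality if all }|e_j|\le H.\tag{10}$$

If $(\zeta_1,\zeta_2)=(0,1)$, swapping these two bits raises $\Lambda$ by at least $2H$. So, when all bits are independent and uniform, the strategy $\mathbf p=\mathbf 0$ has
$$\mathbb E[\Lambda]\le\bar F-H/2<0.\tag{11}$$

*Step 3: an inventory system.* Take $L=N+M+1$, $T=L+N$ and $I_0=0$. Let every initial pipeline order be $2H$. Each demand is $2H$, with the following additions:

- in period $j<N$, the bit $x_i$ is added if it immediately follows $p_j$ in the game;
- in period $N+i$, for $i\in[M]$, the amount $2H\zeta_i$ is added.

All $n+M$ bits are independent and uniform. Only $q_1,\dots,q_N$ arrive within the horizon, and we write $q_j=2H+p_j$. These orders have exactly the information available in the game, and they precede $\boldsymbol\zeta$. We have
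$$I_{N+i}=-X-2H(\zeta_1+\dots+\zeta_i)\quad(0\le i\le M),\qquad I_{L+j}=e_j-2H\sum_i\zeta_i\quad(0\le j\le N).$$

With $\alpha_0=\alpha_{M+1}=0$, set
$$h_{N+i}(I)=(\alpha_{i+1}-\alpha_i)I\quad(0\le i\le M),\qquad h_{L+j}=2H\phi_j\quad(0\le j\le N),$$
and $h_t=0$ otherwise. Summation by parts shows that the total cost is $2H\Lambda$.

Each $h_t$ is convex, vanishes at zero, and has integer slopes and breakpoints. Let $B=2H(M+1)$, so that all breakpoints lie in $[-B,B]$. The strategy from case 1 and the strategy $\mathbf p=\mathbf 0$ both use nonnegative integer orders and keep every $I_t$ in $[-B,B]$.

*Step 4: unit costs.* If $h_t$ has extreme slopes $s_-\le s_+$, then
$$2h_t(I)=\text{constant}+(s_-+s_+)I+\sum_b|I-b|,$$
where each breakpoint $b$ is repeated as often as the slope jump of $h_t$ at $b$. Replace the linear term by $|s_-+s_+|$ copies of $|I+B|$ if its coefficient is positive, and of $|I-B|$ otherwise.

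The number of absolute values is now $s_+-s_-+|s_-+s_+|$, which is even. Add pairs $|I+B|+|I-B|$, at least one for each $t$, until every period has the same number $R$ of terms. We obtain integers $-B=b_{t1}\le\dots\le b_{tR}=B$ such that
$$\sum_{i\in[R]}|I-b_{ti}|\ge2h_t(I)+\tau_t,\qquad\tau_t:=\sum_{i\in[R]}|b_{ti}|,\tag{12}$$
with equality on $[-B,B]$.

Split period $t$ into $R$ days. Ordering, delivery and the original demand occur on the first day. Day $i\ge2$ has the constant demand $b_{ti}-b_{t,i-1}\ge0$. Increase every order, including the initial pipeline, by $2B$, and start with net inventory $-B$. By induction, the net inventory at the end of day $i$ of period $t$ is $I_t-b_{ti}$.

With days as the new periods, this is a unit-cost system with review interval $R$ and lead time $RL$. It is constructed in polynomial time, and all its data are polynomially bounded. Set $\tau=\sum_t\tau_t$. By (12), arbitrary real orders satisfy
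$$\tilde c^\pi\ge\tau+4H\Lambda,\tag{13}$$
with equality for the two strategies named in Step 3.

*Step 5: the gap.* By (11) and equality in (13), the policy $\mathbf p=\mathbf 0$ has expected cost below $\tau$. Hence $Z_0<\tau$. Since $G^\pi(k)$ tends to the expected cost as $k\to\infty$, we also have $\kappa^*(\tau)<\infty$.

In case 1, (10) and equality in (13) give an integer policy that never costs more than $\tau$. So $\kappa^*(\tau)=0$.

In case 2, (10) and (13) show that every policy has a path whose cost exceeds
$$\tau+2H/\Gamma>\tau+2(n+M).\tag{14}$$
This path has probability $2^{-(n+M)}$. By (1), $G^\pi(k)>\tau$ for all $k\le1$, so $\kappa^*(\tau)\ge1$. ∎

**Proof of Corollary 1.** In case 2 of the construction, both requirements fail by (1) and (14). In case 1, the constructed policy meets the first requirement.

To extend that policy to intervals, take a demand vector $\mathbf z$ in the box. Let $\tilde{\mathbf z}'$ be a random vertex of the box with independent coordinates and mean $\mathbf z$. In period $t$, order $\mathbb E[q_t(\tilde z'_1,\dots,\tilde z'_{t-1})]$, which is nonnegative and depends only on $z_1,\dots,z_{t-1}$. Each resulting inventory is the mean of the corresponding inventory under $\tilde{\mathbf z}'$. By Jensen's inequality, the cost is at most $\tau$. ∎

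**Proof of Corollary 2.** Consider the following statement about a constructed instance: there is a polynomial-size circuit policy that, on every path, places admissible orders and costs at most $\tau+n+M$. This is a $\Sigma_2^p$ statement.

In case 1, the hypothesis supplies a circuit policy with $\kappa^\pi(\tau)<1$. Then $G^\pi(1)\le\tau$, and the statement follows from (1). In case 2, the statement is false by (14). Lemma 2 and the closure of PSPACE under complement give $\mathrm{PSPACE}\subseteq\Sigma_2^p$, and the reverse inclusion always holds. ∎
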